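# A Percolation Threshold for Reinforcement Learning on Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Directed Acyclic Markov Decision Process (DAMDP), the nodes of a graph share one local rule. This rule has a fixed number of parameters, so one may hope that a large graph is, per node, no harder to control than a small one. We determine exactly when this is true on the diamond-shaped grid whose edges transmit with probability $p$. The boundary is the critical probability $p_c\approx0.6447$ of oriented bond percolation. For $p\le p_c$, the critical point included, a local learner running in almost linear time is asymptotically optimal per node in its first episode, whatever the rule. For every $p>p_c$, locality and first-episode learning are impossible in general, and there is a single finite rule, known to the agent and shared by all nodes, whose near-optimal control is PSPACE-hard. The minimax regret on $n$ nodes over $K$ episodes jumps from $\tilde\Theta(\sqrt{nK})$ below the threshold to $\Omega(n\sqrt K)$ above it.

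## 1 Introduction

Flow networks, supply chains and wind farms consist of many copies of one component. Robert, Faisal and Pike-Burke (2025) introduced DAMDPs to model such systems. They also proposed a posterior sampling algorithm, PSGRL, which pools the observations of all nodes. Their first benchmark is a diamond-shaped grid whose edges fail at random.

Three obstacles to scale remain in their work:

- On a diamond with $n$ nodes, their regret bound becomes non-trivial only after about $n$ episodes.
- Their planner takes time exponential in the width of the graph.
- Their policies select all the actions of a layer jointly.

Work on networked MDPs removes some obstacles of this kind under sufficient conditions of weak interaction (Qu et al., 2020). It does not say where the obstacles become unavoidable.

We answer this question for arbitrary local rules on the diamond. The three obstacles appear together, exactly when the working edges begin to percolate.

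**Contribution:** Our main result is the dichotomy in Theorem 3.3. Its hardest part is the computational lower bound. A usual reduction writes its instance into the graph or the rule, but here both are fixed and the only input is the size of the grid. In addition, a constant fraction of the edges fail in every layer. We show that the rule can force the agent itself to carry an interactive proof through these failures. On the positive side, we give an efficient learner that works up to and at the critical point. Below that point we obtain the minimax regret up to logarithms, and we improve the leading term in the bound for PSGRL by a factor of $n$.

## 2 Background

### 2.1 Directed Acyclic Markov Decision Processes

Let $G$ be a layered directed acyclic graph with $n$ nodes in layers $0,\dots,H-1$. Layer $0$ is a single root whose state is known, and every other node has a parent. Each layer is ordered and has at most $w$ nodes. In-degrees and out-degrees are at most $d$.

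Each node has an *atomic state* in a finite set $\mathcal X$ of size $X$, and takes an *atomic action* in a finite set $\mathcal Y$. A *rule* consists of:

- kernels $P^i(\cdot\mid c)$ on $\mathcal X$, for $i\le d$ and $c\in(\mathcal X\times\mathcal Y)^i$;
- a mean reward $r:\mathcal X\times\mathcal Y\to[0,1]$.

At step $t$ the agent observes the states $s$ of layer $t$ and selects its actions $a$. Each node of the layer pays $r(x,y)$ plus i.i.d. $1$-sub-Gaussian noise. Each node of layer $t+1$ then independently draws its state from $P^i(\cdot\mid c)$, where $c$ lists the states and actions of its $i$ parents.

We call $c$ a *transition context* and $(x,y)$ a *reward context*. The total number $C$ of contexts does not depend on $n$. Step $t$ *uses* the reward contexts of layer $t$ and the transition contexts of layer $t+1$. We write $R_t$, $P_t$ and $V_t^*$ for the mean reward, transition kernel and optimal value of the full MDP, and $V^*\in[0,n]$ for the optimal value at the root.

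### 2.2 Oriented Percolation

The *diamond* $G_L$ has node set $\{0,\dots,L-1\}^2$, with edges from $(i,j)$ to $(i+1,j)$ and $(i,j+1)$. Node $(i,j)$ lies in layer $i+j$ at *position* $i$. Thus $n=L^2$, $w=L$ and $d=2$.

Declare each edge of a graph *open* independently with probability $p$. Let $\mathcal R(S)$ be the set of nodes reachable from $S$ along open directed paths, including $S$ itself, and put
$$\chi=\max_v\mathbb E|\mathcal R(v)|.$$
On the infinite quadrant, let $Z_t$ count the nodes of layer $t$ reachable from the origin. Set $\theta_t(p)=\mathbb P(Z_t>0)$ and $p_c=\sup\{p:\theta_t(p)\to0\}$. We use three published facts.

**Fact 2.1.**

1. If $p<p_c$, then $\theta_t(p)$ decays exponentially in $t$ (Durrett, 1984).
2. There is $\kappa\in(0,1)$ such that $\theta_t(p_c)\le t^{-\kappa}$ for all $t\ge1$ (Duminil-Copin et al., 2018, Theorem 1.1).
3. If $p>p_c$, then $Z_t/t$ converges almost surely to a positive constant on the event that all $Z_t$ are positive (Durrett, 1984).

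By the first fact, $\chi\le\sum_t(t+1)\theta_t(p)$ is bounded uniformly over diamonds when $p<p_c$. By the third fact and Fatou's lemma, $\liminf_t\mathbb EZ_t/t>0$ when $p>p_c$. Summing over $t<L$ then gives $c_0=c_0(p)>0$ such that
$$\mathbb E|\mathcal R(\text{root})|\ge c_0L^2\quad\text{in every }G_L.\tag{1}$$

## 3 Leaky Directed Acyclic Markov Decision Processes

**Definition 3.1** (Leaky rule). A rule is *$p$-leaky* if each $P^i(\cdot\mid c)$ can be sampled as follows. Independently for each parent, keep its state-action pair with probability $p$ and replace it by $\bot$ otherwise. Then apply a fixed kernel to the resulting tuple.

Every rule is $1$-leaky. A $p$-leaky rule is also $p'$-leaky for $p'\ge p$, since the kernel can perform further erasures itself. We do not assume that the agent observes the erasures.

**Leaky flow:** In the benchmark of Robert et al. (2025), each edge independently fails to deliver its flow. Definition 3.1 keeps this mechanism and lets the nodes do anything with what they receive.

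**Noisy edges:** Suppose each edge carries a channel $W$ with $\sum_z\min_uW(z\mid u)\ge1-p$. Such a channel can be realised by ignoring its input with probability $1-p$. Any rule built on these channels is therefore $p$-leaky.

### 3.1 Learning in a Leaky DAMDP

A learner knows $G$, $\mathcal X$ and $\mathcal Y$, and may update its behaviour within an episode.

**Definition 3.2** (Regret and radius). The regret over $K$ episodes is
$$\mathrm{Regret}(K)=KV^*-\mathbb E[\text{total reward}].$$
A learner has *radius* $\rho$ if the action at each node depends on the current layer only through the states within $\rho$ positions of that node. It may depend arbitrarily on the past and on shared randomness.

### 3.2 The Threshold

**Theorem 3.3.** *Consider $p$-leaky rules on $G_L$, with $n=L^2$ and $|\mathcal Y|\ge2$. Implicit constants depend only on $p$, $|\mathcal X|$ and $|\mathcal Y|$.*

*Suppose $p\le p_c$.*

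- **(a)** *There is a learner of radius at most $\sqrt{\log n}$, running in time $n^{1+o(1)}$ per episode, with regret $O(nK/(\log n)^{\kappa/4})$ for every rule and every $K\ge1$.*
- **(b)** *If $p<p_c$, the minimax regret is $\tilde\Theta(\sqrt{nK})$ for every $K\ge1$. Under any prior on $p$-leaky rules, PSGRL has Bayesian regret $\tilde O(\sqrt{nK}+n)$.*

*Suppose $p>p_c$. Then there is $\epsilon=\epsilon(p)>0$ with the following properties.*

- **(c)** *For $L\ge2$ and $K\ge1$, every learner has regret at least $\epsilon n\sqrt K$ on some rule with three states and two actions.*
- **(d)** *There is a fixed rule on which every learner of radius less than $\lfloor L/2\rfloor-1$ has regret at least $\epsilon nK$.*
- **(e)** *There is a fixed rule such that, unless $\mathrm{BPP}=\mathrm{PSPACE}$, every randomised polynomial-time learner has regret greater than $\epsilon nK$ for infinitely many $L$. Here $K$ may be any polynomial in $n$.*

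For comparison, Theorem 5.1 of Robert et al. (2025) bounds the reward of a whole layer by one. In our units it gives $\tilde O(n^{3/2}\sqrt K)$ on the diamond.

## 4 Dynamic Programming on Leaky Graphs

We first consider known rules. A set $B$ of nodes is *closed* if it contains the parents of every node of $B$ outside the first layer of $B$. A closed set forms an MDP of its own. We denote its optimal value by $V_B^*(s)$, where $s$ is the state of its first layer. A function of a layer's state is *$\Lambda$-Lipschitz* if changing one atomic state changes it by at most $\Lambda$.

**Lemma 4.1** (Influence). *Let the rule be $p$-leaky and let $B$ be closed. Give each step of $B$ any reward that is $\Lambda$-Lipschitz in the state for each fixed action. If $s$ and $s'$ differ only on $S$, then*
$$|V_B^*(s)-V_B^*(s')|\le\Lambda\,\mathbb E|\mathcal R(S)\cap B|.$$

The proof is in Appendix A. When $p\le p_c$, the lemma says that the value of a deep piece of the graph barely depends on its initial state, so pieces can be planned separately. Above $p_c$, neither this method nor any other efficient one can succeed in general.

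**Theorem 4.2.** *For every $p>p_c$ there are $\epsilon>0$ and a finite $p$-leaky rule, independent of $L$, with the following property. Let $K=K(n)\ge1$ be an integer polynomial. If a randomised polynomial-time learner has regret at most $\epsilon nK$ on $G_L$ for all large $L$, then $\mathrm{BPP}=\mathrm{PSPACE}$.*

The proof is in Appendix B and has three steps.

1. A shared rule can require every layer to belong to a regular language. A violation raises an alarm, which percolates and destroys a constant fraction of the reward. This is the only use of $p>p_c$.
2. The language makes the agent write successive configurations of a Turing machine, each in a repetition code of its own choosing. Each configuration is checked against the surviving letters of the previous one. A finite rule cannot check that the repetitions are long, so the agent might let a symbol disappear. We ensure that a disappearance leaves it without a legal move with probability at least $p$.
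3. The machine poses random instances of a PSPACE-hard problem and demands interactive proofs of the answers.

The first step also rules out local policies.

**Proposition 4.3.** *For every $p>p_c$ there are $\epsilon>0$ and a finite $p$-leaky rule on which every policy of radius less than $\lfloor L/2\rfloor-1$ has value at most $V^*-\epsilon n$.*

*Remark* 4.4. The complexity assumption cannot be weakened. For a fixed rational rule, an optimal action can be found in polynomial space by depth-first evaluation, as for any game against nature (Papadimitriou, 1985).

## 5 Reinforcement Learning on Leaky Graphs

The upper bounds in this section hold on every layered graph. We specialise them to the diamond in Section 5.3.

### 5.1 The algorithms

Group the layers into *windows* of $T$ consecutive layers, the last possibly shorter. A *cell* is a closed set that lies in one window and starts at the first layer of that window. A *$(b,\gamma)$-tiling* is a family of disjoint cells, each with at most $b$ nodes, that leaves at most $\gamma n$ nodes uncovered. Let $\sigma n$ be the expected number of nodes reachable along open paths from the first layer of their own window.

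---

**Algorithm 1** Learning on cells

**Input:** a tiling and an integer $N$. At the start of each window:

1. Call a context *known* if it has been used at least $N$ times. Estimate it from its first $N$ samples, clipping reward estimates to $[0,1]$.
2. For each cell $B$, form the estimated MDP $\hat M_B$. In it, a step that uses an unknown context ends the process and pays one for each node of $B$ in that layer and all later layers.
3. In each cell, play an optimal policy of $\hat M_B$. Act arbitrarily outside the cells, and in a cell once it has used an unknown context.

---

For the second algorithm, let $\iota=X+\log(Cn^3K^2)$. Given counts $N_c$, put $\beta_c=\min\{1,\sqrt{2\iota/N_c}\}$. A rule is *plausible* if it is within $\beta_c$ of the empirical estimate at every context with $\beta_c<1$. Distances between kernels are in total variation. Let $U_t(s,a)$ be the sum of $\beta_c$ over the contexts used by step $t$, counted with multiplicity.

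---

**Algorithm 2** Optimism with local bonuses

**Input:** $p$. Proceed in phases, which may end within an episode. In each phase:

1. Freeze the counts $N_c$. Choose a plausible $p$-leaky rule $\hat M$, or any $p$-leaky rule if none is plausible.
2. Play an optimal policy for the transitions $\hat P_t$ and rewards $\hat R_t+2\chi U_t$.
3. End the phase after the first step at which some count reaches $\max\{1,2N_c\}$.

---

### 5.2 Bounds on the regret

**Theorem 5.1.** *For every $p$-leaky rule, Algorithm 1 satisfies*
$$\mathrm{Regret}(K)\le\Big(\gamma+\sigma+4bC\sqrt{X/N}\Big)nK+bC(N+Tw).$$
*Planning takes $n(2|\mathcal X||\mathcal Y|)^{O(b)}$ arithmetic operations per episode.*

**Theorem 5.2.** *For every $p$-leaky rule, Algorithm 2 satisfies*
$$\mathrm{Regret}(K)=O\Big(d\chi^2\big(\sqrt{\iota CnK}+\iota Cw\big)\Big).$$
*Under any prior on $p$-leaky rules, the Bayesian regret of PSGRL is $O\big(\chi(\sqrt{\iota CnK}+Cn)\big)$.*

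**Proposition 5.3.** *Let $p>p_c$ and $L\ge2$. Every learner has regret at least $pc_0n\sqrt K/80$ on $G_L$ for some $p$-leaky rule with three states and two actions.*

The proofs are in Appendix C.

### 5.3 Efficiency gains on the diamond

*Proof of Theorem 3.3.* For (a), let $L\ge T^2$, and write $\tau=(i+j)\bmod T$ for the depth of $(i,j)$ in its window. In each window and for each integer $k\ge0$, take as a cell the nodes with
$$kT^2+\tau\le i<(k+1)T^2.$$
A parent in the same window has depth $\tau-1$ and position $i-1$ or $i$, so these sets are closed. They are disjoint and have at most $b=T^3$ nodes. An uncovered node has $i\bmod T^2<T$, so $\gamma\le2/T$.

At most $2n/T$ nodes have any given depth $\tau$. By reversing the edges, each is reachable from the first layer of its window with probability at most $\theta_\tau(p)\le\theta_\tau(p_c)$. Hence
$$\sigma\le\frac2T\sum_{\tau<T}\theta_\tau(p_c)=O(T^{-\kappa}).$$
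Apply Theorem 5.1 with $T=\lfloor(\log L)^{1/4}\rfloor$ and $N=L$. The radius is at most $T^2$, and $b=o(\log n)$ gives the running time.

For (b), apply Theorem 5.2 with $\chi=O(1)$ and $w=\sqrt n$. For the matching lower bound, a rule with constant states and two actions is a two-armed bandit with $nK$ pulls. Its minimax regret is $\Omega(\sqrt{nK})$ (Lattimore and Szepesvári, 2020, Chapter 15).

Parts (c), (d) and (e) are Proposition 5.3, Proposition 4.3 and Theorem 4.2. ∎

*Remark* 5.4. Good tilings exist on all planar graphs of bounded degree. Delete $O(n/\sqrt b)$ nodes so that every component has at most $b$ nodes (Lipton and Tarjan, 1980). Also delete their descendants in the same window. Intersecting the remaining components with the windows gives a tiling with $\gamma=O(Td^T/\sqrt b)$.

## 6 Related work

Regret bounds for factored MDPs (Osband and Van Roy, 2014; Tian et al., 2020) and DAMDPs (Robert et al., 2025) apply to all rules and rely on planning in the full MDP. By Theorem 3.3(c), no bound valid for all rules can improve on $n\sqrt K$ on the diamond.

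The closest positive results concern networked MDPs. Qu et al. (2020) prove decay of influence under a Dobrushin condition and find approximate stationary points among local policies. For general $p$-leaky rules on the diamond, the analogous condition requires $2p<1$. Chakraborty et al. (2026) give a weaker, policy-dependent sufficient condition. Zhang et al. (2023) obtain near-global optimality for discounted, entropy-regularised problems, and Gamarnik et al. (2014) use correlation decay for static decisions. These works cover other graphs and objectives. For our model, we compete with the unrestricted optimal policy, without discounting, under a condition that is also necessary.

Planning in succinctly described MDPs is hard when the instance is encoded in the model (Mundhenk et al., 2000), and interactive proofs give hardness of approximation for stochastic problems (Condon et al., 1997). Gottesman and Irani (2009) prove hardness for noiseless translation-invariant systems whose only input is their size. Gács (1986) constructs a noisy one-dimensional automaton that computes reliably without a controller. We avoid his hierarchy by making the prover hold the tape, an idea that Condon and Lipton (1989) used with private coins. The passage from random instances to worst-case instances is standard (Gemmell and Sudan, 1992; Trevisan and Vadhan, 2007).

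Lemma 4.1 is a controlled form of disagreement percolation (van den Berg and Maes, 1994). Related arguments bound information flow in Bayesian networks (Polyanskiy and Wu, 2017) and on this grid (Makur et al., 2022). González García and Vigeral (2026) exhibit a transition in the *value* at $p_c$ for a different decision model. Algorithm 1 combines R-max (Brafman and Tennenholtz, 2002) with decomposition in the style of Lipton and Tarjan (1980). Algorithm 2 uses the doubling phases of Jaksch et al. (2010) and a span argument in the style of Bartlett and Tewari (2009).

## 7 Conclusion

On the diamond, all $p$-leaky rules admit local, efficient, first-episode learning if and only if $p\le p_c$. Above the threshold, a rule of constant size already makes control PSPACE-hard.

The lower bounds are for the worst rule, so particular problems such as leaky flow may remain easy above $p_c$. The learner attaining $\tilde O(\sqrt{nK})$ is not efficient. The best regret achievable in polynomial time below the threshold and the exact minimax rate at $p_c$ remain open.

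## A Proof of Lemma 4.1

Generate the process from the edge indicators and one independent uniform variable per node. The state of a node is then a fixed function of its uniform variable and of the pairs received along open edges.

Run an optimal policy of $B$ from $s$. Run a second copy from $s'$, using the same random variables and the same actions. Every open edge into a node outside $\mathcal R(S)$ comes from a node outside $\mathcal R(S)$. By induction on the layers, the two copies agree outside $\mathcal R(S)$. Their total mean rewards therefore differ by at most $\Lambda|\mathcal R(S)\cap B|$.

The actions of the second copy are independent of the variables that generate later layers. By backward induction, its expected return is at most $V_B^*(s')$. This bounds $V_B^*(s)-V_B^*(s')$. Exchanging $s$ and $s'$ completes the proof. ∎

## B Proofs of Theorem 4.2 and Proposition 4.3

By the monotonicity noted after Definition 3.1, we may lower $p$ and assume it is a dyadic rational above $p_c$. Rewards in this appendix are noiseless. Put
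$$L'=\lfloor L/2\rfloor-1,\qquad c_1=p^2c_0/4.$$

### B.1 Enforcing a regular language

We build rules in which the state of each node includes a *memory* $m\in\Sigma\cup\{\bot\}$ and a *coin* $\xi\in\{0,1\}$. Its action includes a *letter* $\omega\in\Sigma$. Given a language $\mathcal L$ over triples $(m,\xi,\omega)$, call a layer $t\in\{1,\dots,L-1\}$ *legal* if its triples, read in order of position, form a word of $\mathcal L$.

**Lemma B.1.** *For every finite $\Sigma$ and every regular $\mathcal L$, there is a finite $p$-leaky rule with the following properties on every $G_L$.*

1. *Suppose layer $t\le L-2$ writes $\omega_0\cdots\omega_t$. Then the memory word of layer $t+1$ is $\omega_0\omega_0\omega_1\cdots\omega_t$, with each entry independently replaced by $\bot$ with probability $1-p$. The coins are fresh fair bits.*
2. *Any strategy for choosing letters extends to a policy whose return is $n$ whenever layers $1,\dots,L-1$ are all legal.*
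3. *If a policy makes one of the layers $1,\dots,L'$ illegal with probability $\delta$, its expected return is at most $(1-c_1\delta)n$.*

*Proof.* Take a deterministic automaton for $\mathcal L$, with states $Q$, transition map $\Phi$, initial state $q_0$ and accepting set $F$. An action is a pair $(\omega,q)\in\Sigma\times Q$. A state is $(m,\xi,e,z)$, where $e$ is an *end flag* and $z$ is an *alarm bit*. The root has state $(\bot,0,0,0)$. The reward is $1-z$.

A node with one parent sets $e=1$. It stores its parent's letter if the edge is open, and $\bot$ otherwise. A node with two parents sets $e=0$ and does the same with its left parent, the one of smaller position. Every node draws a fresh coin. This gives property 1.

Consider two neighbours in a layer. Let the left one have triple $\psi$, flag $e$ and automaton state $q$, and let the right one have $\psi'$, $e'$ and $q'$. The pair *passes* if
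$$q'=\Phi(q,\psi),\qquad e=1\Rightarrow q=q_0,\qquad e'=1\Rightarrow\Phi(q',\psi')\in F.$$
Any two neighbours have a common child. A node sets $z=1$ if it receives an alarm along an open edge, or if it has two open incoming edges and its parents do not pass. Otherwise it sets $z=0$.

In layers $1,\dots,L-1$, exactly the two end nodes have $e=1$. So automaton states can be chosen to make every pair pass if and only if the layer is legal. In later layers no node has $e=1$, and any run of the automaton passes. This gives property 2.

For property 3, stop at the first illegal layer $t\le L'$. Choose a pair that does not pass, and let $v$ be its common child. The edges leaving layers $t,t+1,\dots$ are independent of the history. With probability $p^2$ both edges into $v$ are open, and then every node of $\mathcal R(v)$ has reward zero.

Both coordinates of $v$ are at most $\lfloor L/2\rfloor$, so $v$ is the root of a copy of $G_{\lceil L/2\rceil}$ inside $G_L$. By (1), the conditional expected loss is at least $p^2c_0n/4=c_1n$. ∎

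*Proof of Proposition 4.3.* Take $\Sigma=\{0,1\}$, and let $\mathcal L$ require that the last letter equal the first coin. By property 2, $V^*=n$. Under a policy of radius less than $L'$, the last letter of layer $L'$ is independent of the first coin of that layer. The layer is therefore illegal with probability $1/2$, and property 3 gives a loss of at least $c_1n/2$. ∎

### B.2 The verifier

For $\ell\ge1$, let $\mathbb F_\ell$ be the smallest field of characteristic two with more than $3\ell+1$ elements. Let $f_\ell:\mathbb F_\ell^\ell\to\mathbb F_\ell$ be the multilinear extension of the indicator of true quantified Boolean formulas among $\ell$-bit strings.

The function $f_\ell$ is computable in polynomial space. Hence the claim $f_\ell(\zeta)=\phi$ has a polynomial-time public-coin interactive proof with perfect completeness and soundness error $1/100$ (Shamir, 1992; Shen, 1992).

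Our verifier runs stages $\ell=1,2,\dots$. In stage $\ell$ it draws a uniform challenge $\zeta\in\mathbb F_\ell^\ell$, receives a value $\phi$, and runs the proof for $f_\ell(\zeta)=\phi$. It halts if the proof is rejected.

Implement the verifier as a one-tape Turing machine. Its control state determines whether the next step reads a coin, a bit from the prover, or neither. Any bit read is recorded in the next control state. Make the machine sweep its entire tape before adding each new tape cell. Then, for some constant $A$ and polynomial $\pi$:

- after $t$ steps, its configuration has length at most $A\sqrt{t+1}$;
- stages $1,\dots,\ell$ take at most $\pi(\ell)$ steps.

Write configurations as words that begin with $\vdash$ and end with $\dashv$, these markers occurring nowhere else. The initial configuration has length three, and each step increases the length by zero or one.

Write $u\to_\xi u'$ if $u'$ can follow $u$ when the available coin is $\xi$. Halting configurations have no successor. A finite automaton reading $u$ and $u'$ in parallel can check this relation.

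To delay the start, add one-symbol configurations $0,1,\dots,t_0$, called *counters*, using new symbols. Each counter is followed by the next, and $t_0$ is followed by the initial configuration. The constant $t_0$ is chosen below. Let $\Gamma$ be the resulting alphabet.

### B.3 The language

Put $\Sigma=\Gamma\times\mathbb Z_3$. The *blocks* of a word over $\Sigma\cup\{\bot\}$ are its maximal runs of equal letters after all $\bot$ are deleted. The word *spells* the configuration $u_1\cdots u_k$ if its blocks carry, in order, the letters
$$(u_1,1),\ (u_2,2),\ \dots,\ (u_k,k\bmod3).$$

A layer is *blank* if all its memories are $\bot$. Define $\mathcal L$ so that a layer is legal in exactly the following two cases.

- It is blank, and its written word spells the counter $0$.
- Its memory word spells $u$ and its written word spells $u'$, where $u\to_\xi u'$ for the first coin $\xi$ of the layer. In addition, in every prefix of the layer, the numbers of blocks of the two words differ by at most four.

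This language is regular. An automaton stores the first coin, the last non-$\bot$ letter of each word, and a queue of at most four unmatched symbols. It passes matched symbols to the automaton for $\to_\xi$.

The rule of Theorem 4.2 is the one that Lemma B.1 gives for $\mathcal L$. Set $\epsilon=c_1p/200$.

**Lemma B.2** (Completeness). *If $t_0$ is large enough, then $V^*\ge(1-\epsilon)n$ for every $L$.*

*Proof.* Write the counter $0$ at the root and in every blank layer. Otherwise write the next configuration, answering as the honest prover. By perfect completeness, the machine never halts. To write a configuration of length $k$ in layer $t$, give position $i$ the symbol with index $\lfloor ik/(t+1)\rfloor+1$.

Machine configurations occur only in layers $t>t_0$, and have length $k\le A\sqrt t$. Take $t_0\ge A^2$. Then each of their blocks has at least $\lfloor\sqrt t/A\rfloor\ge1$ letters. The probability that some such block ever has no surviving copy in the next layer is at most
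$$\sum_{t>t_0}A\sqrt t\,(1-p)^{\lfloor\sqrt t/A\rfloor}.$$
This is at most $\epsilon$ for large $t_0$.

Outside this event, every non-blank memory word spells the preceding configuration. It remains to check the prefix condition. After a counter it is immediate, since both words have at most three blocks.

Otherwise, let layers $t$ and $t+1$ write configurations of lengths $k$ and $k'\in\{k,k+1\}$. Put $i^-=\max\{i-1,0\}$. Up to position $i$ of layer $t+1$, the written word has $\lfloor ik'/(t+2)\rfloor+1$ blocks. The memory word has $\lfloor i^-k/(t+1)\rfloor+1$ blocks, or one fewer. Since
$$0\le\frac{ik'}{t+2}-\frac{i^-k}{t+1}\le1+\frac k{t+1}\le2,$$
the counts differ by at most three. All layers are therefore legal, and property 2 of Lemma B.1 applies. ∎

Say that a *loss* occurs in layer $t+1$ if layer $t$ writes a word spelling a configuration, some block of that word has no surviving copy, and layer $t+1$ is not blank.

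**Lemma B.3** (Losses are detected). *If a policy makes one of the layers $1,\dots,L'$ illegal with probability $\delta$, then a loss occurs in these layers with probability at most $\delta/p$.*

*Proof.* Condition on the history through the action in layer $t$, and suppose that its written word spells a configuration of length $k$. The blocks survive independently, each with probability at least $p$. A counter cannot suffer a loss, so consider a machine configuration. Condition further on the index $j$ of the first block that does not survive.

If $j=1$ or $j=k$, an end marker is missing. A non-blank memory word then spells no configuration, so a loss makes the layer illegal.

If $1<j<k$, block $j-1$ survives, and block $j+1$ survives with conditional probability at least $p$. In that case two consecutive blocks have indices differing by two modulo three. The layer is illegal whatever the agent writes.

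Thus, given the history,
$$\mathbb P(\text{layer }t+1\text{ has a loss and is illegal})\ge p\,\mathbb P(\text{layer }t+1\text{ has a loss}).$$
Multiply by the indicator that no earlier loss occurred, take expectations, and sum over $t<L'$. The events on the left are disjoint, and their total probability is at most $\delta$. ∎

### B.4 Extracting a polynomial-time algorithm

*Proof of Theorem 4.2.* Suppose a polynomial-time learner has regret at most $\epsilon nK$ for all large $L$. Choose one of its $K$ episodes uniformly and simulate the earlier ones. This gives a randomised polynomial-time policy with expected return at least $V^*-\epsilon n\ge(1-2\epsilon)n$. By property 3 of Lemma B.1, its probability of an illegal layer among $1,\dots,L'$ is
$$\delta\le2\epsilon/c_1=p/100.$$

Choose a constant $t_1\geq1$ with $\sum_{t\ge t_1}(1-p)^{t+1}\le1/100$. For large $\ell>t_1$, take
$$L=2(t_0+t_1+\pi(\ell)+2).$$
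Call the episode *good* if layers $1,\dots,L'$ are all legal, none has a loss, and none with index at least $t_1$ is blank. By Lemma B.3,
$$\mathbb P(\text{not good})\le\delta+\delta/p+1/100\le3/100.$$

In a good episode, the written configurations follow $\to_\xi$ from the last blank layer onwards. If no layer is blank, they do so from the root, whose single letter must then spell a counter. In either case a true run of the verifier starts by layer $t_0+t_1$.

A halting configuration before layer $L'$ would make the next layer illegal. So this run completes stage $\ell$ and accepts its proof. Any earlier run was interrupted before layer $t_1$ and did not reach stage $\ell$.

Define an algorithm $\mathcal B(\zeta)$ as follows. Simulate the episode, aborting as soon as one of the conditions for being good fails. When the verifier draws its challenge in stage $\ell$, use the bits of $\zeta$ as the first coins of the corresponding layers. These layers can be recognised in advance from the preceding configuration. Output the value $\phi$ that the agent supplies.

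For uniform $\zeta$, the simulation has the true law until it aborts. After $\phi$ is supplied, the simulated agent acts as a prover against fresh coins, none of which it sees in advance. The probability that $\phi$ is wrong and the proof is accepted is therefore at most $1/100$. Consequently,
$$\mathbb P\big(\mathcal B(\zeta)\ne f_\ell(\zeta)\big)\le4/100.$$

Finally, let $x\in\{0,1\}^\ell$ be any input. Draw $y\in\mathbb F_\ell^\ell$ uniformly, and run $\mathcal B(x+\eta y)$ for $3\ell+1$ distinct non-zero values of $\eta$. Each query is uniform. By Markov's inequality, more than $\ell$ answers are wrong with probability less than $12/100$.

The polynomial $\eta\mapsto f_\ell(x+\eta y)$ has degree at most $\ell$. Berlekamp–Welch decoding recovers it from $3\ell+1$ values with at most $\ell$ errors. Its value at zero tells us whether $x$ is a true quantified Boolean formula. The procedure takes time polynomial in $\ell$, so $\mathrm{PSPACE}=\mathrm{BPP}$. ∎

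## C Proofs of the Regret Bounds

We generate the observations of each context from an infinite i.i.d. sequence, whose $j$-th entry is revealed at the $j$-th use of that context. A context is used at most $w$ times per step and $n$ times per episode. All contexts together are used at most $2nK$ times.

### C.1 Proof of Theorem 5.1

Whatever a policy does elsewhere, its expected reward in a cell $B$ is at most $\max_sV_B^*(s)$. Apply Lemma 4.1 with $\Lambda=1$ and with $S$ the first layer of each cell. This gives
$$V^*\le\gamma n+\sum_B\max_sV_B^*(s)\le(\gamma+\sigma)n+\sum_B\min_sV_B^*(s).\tag{2}$$

Let $\alpha$ be the largest error, over all contexts, of the estimate formed from the first $N$ entries. Each error has mean at most $\sqrt{X/N}$, so $\mathbb E\alpha\le C\sqrt{X/N}$.

Fix a cell $B$ at the start of its window. Let $M_B'$ be defined like $\hat M_B$, but with the true parameters at known contexts. For every policy $\mu$,
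$$V_B^\mu\le V_{M_B'}^\mu\le V_B^\mu+b\,\mathbb P^\mu(B\text{ uses an unknown context}).$$

Couple $M_B'$ and $\hat M_B$ node by node. Their trajectories differ with probability at most $|B|\alpha$. On equal trajectories, their rewards differ by at most $|B|\alpha$. The values of any policy in the two models therefore differ by at most $2b|B|\alpha$.

The policy $\hat\mu$ played by the algorithm is optimal in $\hat M_B$. From the observed initial state $s$, it follows that
$$V_B^{\hat\mu}(s)\ge V_B^*(s)-4b|B|\alpha-b\,\mathbb P^{\hat\mu}(B\text{ uses an unknown context}).\tag{3}$$

Each context is used at most $N+Tw$ times in windows at whose start it is unknown. Over all episodes, at most $C(N+Tw)$ cells therefore use an unknown context. Sum (3) over cells and episodes, take expectations, and compare with (2). This gives the regret bound. The operation count is that of backward induction in each cell. ∎

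### C.2 Proof of Theorem 5.2

**Confidence sets.** Fix a context and $N\le nK$, and put $\beta=\sqrt{2\iota/N}$. The error after $N$ samples exceeds $\beta$ with probability at most $2^Xe^{-2N\beta^2}$ for a transition context, and at most $2e^{-N\beta^2/2}$ for a reward context. Both bounds are at most $1/(Cn^3K^2)$. So the event $\mathcal E$ that the true rule is always plausible satisfies $\mathbb P(\mathcal E^c)\le1/(n^2K)$.

Two plausible rules differ by at most $2\beta_c$ at each context. Couple the next layer node by node. For every $\Lambda$-Lipschitz function $f$ with $\Lambda\ge1$, we obtain
$$|\hat R_t-R_t|+|(\hat P_t-P_t)f|\le2\Lambda U_t.\tag{4}$$

**One step of Algorithm 2.** Fix a phase, and let $\tilde V_t$ be the optimal value for its modified rewards. These rewards are Lipschitz with constant $1+2\chi(d+1)\le5d\chi$. Apply Lemma 4.1 to layers $t,\dots,H-1$. It shows that $V_t^*$ is $\chi$-Lipschitz and that $\tilde V_t$ is $\lambda$-Lipschitz, where $\lambda=5d\chi^2$. Put
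$$g_t=\min_s(\tilde V_t-V_t^*)(s),\qquad h_t=\tilde V_t-V_t^*-g_t.$$
Then $0\le h_t\le2\lambda w$, and $g_H=h_H=0$.

On $\mathcal E$, inequality (4) with $f=V_{t+1}^*$ gives
$$\hat R_t+2\chi U_t+\hat P_t\tilde V_{t+1}\ge R_t+P_tV_{t+1}^*+g_{t+1}.$$
Maximising over actions shows that $g_t\ge g_{t+1}$.

At the action played, (4) with $f=\tilde V_{t+1}$ gives $\tilde V_t\le R_t+P_t\tilde V_{t+1}+4\lambda U_t$. Combining the last two inequalities,
$$V_t^*-R_t-P_tV_{t+1}^*\le P_th_{t+1}-h_t+4\lambda U_t.\tag{5}$$

**Summing the steps.** The regret is the expected sum of the left side of (5) over all steps. Outside $\mathcal E$, inequality (5) still holds after adding $n+2\lambda w$ to its right side. There are at most $nK$ steps, so this contributes at most $1+2\lambda$ in expectation.

In expectation we may replace $P_th_{t+1}$ by $h_{t+1}(s_{t+1})$, using the function of the current phase. These terms telescope within a phase. The end of an episode costs nothing, since $h_H=0$ and $h_0\ge0$. Each change of phase costs at most $2\lambda w$, and there are at most $C(1+\log_2(nK))$ changes.

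At the $j$-th use of a context $c$, with $j>w$, the frozen count satisfies $N_c\ge(j-w)/2$. If $c$ is used $m_c$ times in total, it therefore contributes at most $w+4\sqrt{\iota m_c}$ to $\sum U_t$. By the Cauchy–Schwarz inequality,
$$\sum U_t\le Cw+4\sqrt{2\iota CnK}.$$
This proves the first bound.

**PSGRL.** In episode $k$, PSGRL draws a rule $M_k$ from the posterior and plays its optimal policy $\mu_k$. Define $\beta_c$ from the counts at the start of the episode. Given the past, $M_k$ has the same law as the true rule $M$. As in Osband et al. (2013), the Bayesian regret therefore equals
$$\sum_k\mathbb E\big[V_{M_k}^{\mu_k}-V_M^{\mu_k}\big].$$

In each episode, both rules are plausible except with probability $2/(n^2K)$. These exceptions contribute at most $2$ in total.

When both rules are plausible, expand the difference into Bellman errors along the true trajectory. The optimal values of $M_k$ are $\chi$-Lipschitz by Lemma 4.1, so (4) bounds each error by $2\chi U_t$. At the $j$-th use of $c$ we now have $N_c\ge j-n$. Hence $\sum U_t\le Cn+4\sqrt{\iota CnK}$, which proves the second bound. ∎

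### C.3 Proof of Proposition 5.3

The states are *start*, *lit* and *dark*, and only the root has state *start*. A child of the root that receives the action $y\in\{1,2\}$ along an open edge becomes lit with probability $\nu_y$. A node with an open edge from a lit parent becomes lit. All other nodes are dark. Lit nodes pay one and the others pay zero.

Let $v$ and $v'$ be the children of the root, and put
$$D=\mathbb E|\mathcal R(v)|=\mathbb E|\mathcal R(v')|,\qquad I=\mathbb E|\mathcal R(v)\cap\mathcal R(v')|\le D.$$
By (1), $D\ge c_0(L-1)^2\ge c_0n/4$. A root action with parameter $\nu$ has value $2p\nu D-p^2\nu^2I$. The derivative of this expression is at least $pD$ on $[0,1/2]$.

Let $\Delta=1/(5\sqrt K)$. Consider the two rules with $(\nu_1,\nu_2)$ equal to $(\frac14+\Delta,\frac14)$ and $(\frac14,\frac14+\Delta)$. Under either rule, the wrong root action costs at least $pD\Delta$.

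Each episode depends on the choice of rule through at most two Bernoulli variables. The relative entropy between the two laws of the history is therefore at most $2K\cdot\frac{16}3\Delta^2<\frac12$. By Pinsker's inequality, in every episode the probabilities of a wrong action under the two rules sum to at least $1/2$. One of the rules thus has regret at least
$$\frac K4\,pD\Delta\ge\frac{pc_0n\sqrt K}{80}.\qquad∎$$
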